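\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Energy tails determine the minimax risk of\\ Monte Carlo quantum simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task of quantum simulation is to estimate the mean of a bounded
observable after evolution under a sum of possibly unbounded Hamiltonian
terms. We determine the smallest mean square error attainable with $N$
black-box calls. A call applies the exponential of one term for an arbitrary
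time, and the term and the time may be chosen in superposition. Let $Z$ be the
rescaled result of measuring a random term at a random time of the true
evolution. For any given nonincreasing $\Lambda$, the minimax risk over the
systems with $E[Z^2 1(|Z|>m)]\le\Lambda(m)$ for all integers $m\ge1$ equals
$\min\{1,\inf_m[m^2/N^2+\Lambda(m)/m^2]\}$ up to universal constants. No
operator norm or commutator of the terms is involved. A bound on the $q$th
moment of $Z$ gives the sharp rate $N^{-2q/(q+2)}$ if $q\ge2$, while for $q<2$
no finite budget improves on the trivial estimator. The optimal estimator
rests on a simulation scheme that absorbs high energies instead of truncating
them.
\end{abstract}

\section{Introduction}\label{sec1}

A quantum simulation is usually run to obtain a number, such as the mean
$\theta$ of an observable at a final time. Wang (2011) treated this as a
statistical problem with a computational budget. The Hamiltonian is a sum of
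terms that are easy to exponentiate, a run consists of $m$ Trotter steps, and
$n$ runs are averaged. The resulting bound on the mean square error (MSE) is
$C_1/n+C_2/m^4$, and the best division of the budget $N=mn$ gives the rate
$N^{-4/5}$.

This leaves open how small the MSE can be when the same exponentials are used
in the best possible way, and which feature of the system decides the answer.
For bounded terms much is known. Qubitization simulates at a cost linear in
the norms of the terms and logarithmic in the precision [Low and Chuang
(2019)]. Extrapolation greatly reduces the Trotter bias [Watson and Watkins
(2024)], and amplitude estimation replaces the variance $1/n$ by $1/n^2$
[Brassard et al.\ (2002) and Knill, Ortiz and Somma (2007)]. These tools give
the rate $N^{-2}$ up to logarithms.

Kinetic and potential energies, however, are unbounded, and then the available
results depend on the method and on further structure. Trotter errors can be
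bounded in a given state under commutator or domain conditions [An, Fang and
Lin (2021), Burgarth et al.\ (2024) and Becker et al.\ (2024)]. For many-body
Coulomb systems Fang, Wu and Soffer (2025) obtain a bound of order $m^{-1/4}$.
One large term can be removed by the interaction picture [Low and Wiebe
(2018)], and bosonic terms can be truncated [Tong et al.\ (2022)]. Low-energy
promises reduce the dependence on norms without removing it [Zlokapa and Somma
(2024)]. Berry et al.\ (2026) exploit operator bounds on second moments in
the simulation of sparse matrices.

This paper solves the minimax problem in the black-box model of
Section~\ref{sec2.2}, in which a controlled exponential has unit cost whatever
its time. The answer depends on one real random variable $Z$, the rescaled
result of measuring a random term at a random time of the true evolution. For
an observable of norm at most one we construct an estimator that makes $O(mn)$
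calls and satisfies
\[
E[(\hat\theta-\theta)^2]\le \frac{C}{n^2}+\frac{C}{m^2}E[Z^2 1(|Z|>m)],
\]
with a universal constant $C$. The squared bias is thus bounded by the
quantity in Lindeberg's condition. We prove that, under every prescribed bound
on this quantity, the best choice of $m$ and $n$ is minimax among all quantum
procedures, up to a universal factor. With fewer than two moments of $Z$,
uniformly consistent estimation is impossible. With two moments the rate is
$N^{-1}$, and with $q>2$ moments it is $N^{-2q/(q+2)}$.

Our circuits are based on the transducers of Belovs, Jeffery and Yolcu (2024).
Chen et al.\ (2026) combined Cayley-transform transducers with weighted reuse
to simulate bounded time-dependent Hamiltonians optimally, and Low (2026)
treats sums of bounded terms through transfer functions. We use these ideas.
The main new ingredient is an absorber that acts on the high-energy part of
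each term, in the spirit of the absorbing boundaries of Kosloff and Kosloff
(1986). It makes the cost $O(m)$ on every input state, as amplitude estimation
requires, while its bias depends on the true trajectory alone.

Section~\ref{sec2} sets up the model and recalls three standard tools.
Section~\ref{sec3} presents the scheme, the theorems and their proofs.
Section~\ref{sec4} applies them to the harmonic oscillator and to Coulomb
systems.

\section{Brief background review}\label{sec2}

\subsection{Quantum dynamics and energy tails}\label{sec2.1}

Fix a separable Hilbert space $\cH$ of dimension at least three, a time $T>0$
and positive weights $p_1,\ldots,p_L$ with sum one. We consider Hamiltonians
\[
H=H_0+\sum_{\ell=1}^L H_\ell
\]
with self-adjoint, possibly unbounded, terms. Nothing will be assumed about
the size of $H_0$, which may also be zero. A \emph{system} consists of these
terms, an observable $\bX$ with $\|\bX\|\le1$, and a path of unit vectors
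$\psi(t)$ that solves Schr\"odinger's equation in the integral form
\begin{equation}\label{mild}
\psi(t)=e^{-itH_0}\psi_0-i\sum_{\ell=1}^L\int_0^t e^{-i(t-u)H_0}H_\ell\psi(u)\,du,
\qquad 0\le t\le T.
\end{equation}
Here it is understood that $\int_0^T\|H_\ell\psi(u)\|\,du<\infty$ for
$\ell\ge1$. Ensembles of pure states are covered by purification. The target
is
\[
\theta=\langle\psi(T),\bX\psi(T)\rangle .
\]

Draw $\ell\in\{1,\ldots,L\}$ with probabilities $p_\ell$, and independently
draw $t$ uniformly from $[0,T]$. Let $Z$ be the result of measuring
$TH_\ell/p_\ell$ in the state $\psi(t)$, and put
\[
\Lambda_Z(m)=E[Z^2 1(|Z|>m)],\qquad m=1,2,\ldots.
\]
The moments of $Z$ have a simple meaning. If $\sigma_\ell^q$ is the time
average of the $q$th absolute moment of $H_\ell$ in the state $\psi(t)$, and
$p_\ell$ is proportional to $\sigma_\ell$, then
$(E|Z|^q)^{1/q}=T\sum_\ell\sigma_\ell$.

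An \emph{envelope} is a nonincreasing sequence $\Lambda(1),\Lambda(2),\ldots$
in $[0,\infty]$. We write $\cF(\Lambda)$ for the class of systems with
$\Lambda_Z\le\Lambda$. We write $\cF_q(W)$ for the class with
$E|Z|^q\le W^q$, which for $q=\infty$ means $|Z|\le W$ almost surely. In
Sections~\ref{sec2} and~\ref{sec3} the letters $C$ and $c$ denote positive
universal constants that may change from line to line.

\subsection{Quantum computation with a budget}\label{sec2.2}

Let $\rho_0=|\psi_0\rangle\langle\psi_0|$. A \emph{call} is a unitary
\begin{equation}\label{call}
\sum_y e^{-it_yG_y}\otimes|y\rangle\langle y|,\qquad
t_y\in\mathbb R,\quad G_y\in\{H_0,\ldots,H_L,\bX,\rho_0\},
\end{equation}
where $y$ runs over the basis of a finite auxiliary register. The procedure
chooses the times and the names of the operators. The exponential of $\rho_0$
amounts to one preparation of $\psi_0$ and one inverse preparation. Charging
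one unit for a call suits terms that can be exponentiated for any time at
about the same cost, such as few-body terms, potentials and kinetic energy.

A procedure with budget $N$ makes at most $N$ calls. Copies of $\psi_0$,
classical random variables and all quantum operations that do not depend on
the system are free. The minimax risk of a class $\cF$ is
\[
\cR_N(\cF)=\inf_{\hat\theta}\sup_{\cF}E[(\hat\theta-\theta)^2],
\]
where the infimum is over procedures with budget $N$. The estimator
$\hat\theta=0$ shows that $\cR_N\le1$. A \emph{circuit} is a product of calls
and free unitaries. In the circuits that we construct, free unitaries act on
the auxiliary register only.

\subsection{Three standard tools}\label{sec2.3}

The first tool is phase estimation with a sine window [Bu\v zek, Derka and
Massar (1999)]. For $n\ge2$ let $g^{(n)}\in\mathbb C^n$ be the unit vector
with entries $g_d=(2/n)^{1/2}\sin(\pi d/n)$, $0\le d<n$, and set $g_n=0$. The
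\emph{angle observable} on $\mathbb C^n$ has eigenvectors
$n^{-1/2}\sum_d e^{-id\varphi}|d\rangle$ and eigenvalues
$\varphi\in(2\pi/n)\mathbb Z\cap(-\pi,\pi]$. If it is measured in the state
$\sum_d g_de^{-id\vartheta}|d\rangle$, Parseval's identity gives
\begin{equation}\label{window}
E|e^{i\varphi}-e^{i\vartheta}|^2=\sum_{d=0}^{n-1}(g_{d+1}-g_d)^2\le\pi^2/n^2 .
\end{equation}

The second is robust oblivious amplitude amplification [Gily\'en et al.\
(2019)]. Suppose that a circuit $V$ satisfies
$\|\langle0|V|0\rangle-\alpha U\|\le\varepsilon$, where $|0\rangle$ is an
auxiliary state, $U$ is unitary and $\alpha\in[c,1]$ is known. Then a bounded
number of uses of $V$ and $V^*$ gives a circuit $V'$ with
$\|\langle0|V'|0\rangle-U\|\le C\varepsilon$. Hence, for unit vectors $x$,
\begin{equation}\label{oaa}
\|V'(x\otimes|0\rangle)-Ux\otimes|0\rangle\|^2\le C\varepsilon .
\end{equation}

The third is the hybrid argument [Bennett et al.\ (1997)]. Suppose that two
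systems have the same $\psi_0$, and that corresponding calls always differ by
at most $\varepsilon$ in norm. Purify a procedure and exchange its $N$ calls
one at a time. The two final vectors differ by at most $N\varepsilon$, and so
do the two output laws in total variation. If the targets are $\theta$ and
$\theta'$, then $(x-\theta)^2+(x-\theta')^2\ge(\theta-\theta')^2/2$ for all
$x$. Therefore one of the two risks is at least
\begin{equation}\label{lecam}
(\theta-\theta')^2(1-N\varepsilon)/4 .
\end{equation}

\section{Minimax analysis of quantum simulation}\label{sec3}

Throughout this section we rescale time so that $T=1$. This does not change
$Z$.

\subsection{Simulate a system with unbounded terms}\label{sec3.1}

Fix an integer $m\ge1$ and a tolerance $0<\eta\le1/2$. Put
\[
A_\ell=\frac{H_\ell}{mp_\ell},\qquad R=\lceil m/\eta\rceil^4 .
\]
We attach to the system a \emph{pointer} of dimension $R^2$ and a
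\emph{counter} of dimension $m+1$, and write
\[
\cK=\cH\otimes\mathbb C^{R^2}\otimes\mathbb C^{m+1},\qquad
\Psi(t)=\psi(t)\otimes g^{(R^2)}\otimes g^{(m+1)} .
\]

The pointer reads energies. Draw $s$ uniformly from $[1/R,2/R]$, let
$\boldsymbol\varphi$ be the angle observable of the pointer, and set
\[
F_\ell=\sum_{d=0}^{R^2-1}e^{-idsA_\ell}\otimes|d\rangle\langle d|,\qquad
\hat A_\ell=s^{-1}F_\ell^*\boldsymbol\varphi F_\ell,\qquad
\Pi_\ell=1(|\hat A_\ell|>2).
\]
Here $F_\ell$ is one call, and $\hat A_\ell$ is bounded and commutes with
$A_\ell$.

The counter limits how often high energies can be visited. On it define $w$ by
$w|d\rangle=\frac{m}{m+1}|d+1\rangle$ for $d<m$ and $w|m\rangle=0$. With the
Cayley function $\chi(a)=(1-ia)/(1+ia)$, put
\begin{equation}\label{defK}
Q_\ell=\chi(\hat A_\ell)(I-\Pi_\ell+\Pi_\ell w),\qquad
K_\ell=(I-Q_\ell)(I+Q_\ell)^{-1},\qquad
K=m\sum_{\ell=1}^Lp_\ell K_\ell .
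\end{equation}
On the kernel of $\Pi_\ell$ we have $K_\ell=i\hat A_\ell$, and on its range
$\|Q_\ell\|\le m/(m+1)$. It follows that
\begin{equation}\label{norms}
\|(I+Q_\ell)^{-1}\|\le m+1,\qquad \|K\|\le3m^2 .
\end{equation}
Moreover, if $\phi=(I+Q_\ell)f$, then
\begin{equation}\label{diss}
\re\langle\phi,K_\ell\phi\rangle=\|f\|^2-\|Q_\ell f\|^2\ge\frac{\|\Pi_\ell f\|^2}{m+1}.
\end{equation}
Thus $e^{-t(iH_0+K)}$ is a contraction that loses norm only where some term
has high energy. Our scheme simulates this damped evolution.

\begin{thm}\label{thm1}
There is a random circuit $V$, depending only on $m$, $\eta$ and the weights,
that makes at most $C[m+\log(1/\eta)]$ calls, all to $H_0,\ldots,H_L$, such
that for every system
\begin{equation}\label{state}
E\bigl\|V(\psi_0\otimes|0\rangle)-\psi(1)\otimes|0\rangle\bigr\|^2
\le\frac{C\Lambda_Z(m)}{m^2}+C\eta^2 .
\end{equation}
Conversely, for every envelope $\Lambda$ and every random circuit with at most
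$m$ calls, the left side is at least $c\min\{1,\Lambda(4m)/m^2\}$ for some
system in $\cF(\Lambda)$.
\end{thm}

For comparison, truncating $H_\ell$ at $mp_\ell$ and applying Duhamel's
formula bounds the squared error by $\Lambda_Z(m)$. The theorem gains a factor
$m^2$ over that bound. For bounded terms, with $p_\ell$ proportional to
$\|H_\ell\|$, the first term in (\ref{state}) vanishes once
$m\ge\sum_{\ell\ge1}\|H_\ell\|$.

The Trotter scheme satisfies no bound of this kind. Let
$\sigma_x,\sigma_y,\sigma_z$ be the Pauli matrices, and take $L=1$,
$H_0=\pi\sigma_x/2$, $H_1=4\pi m|1\rangle\langle1|$ and $\psi_0=|0\rangle$.
Conservation of $\|H\psi(t)\|$ gives $\|H_1\psi(t)\|\le\pi$. Hence
$EZ^2\le\pi^2$, and the amplitude of $|1\rangle$ never exceeds $1/(4m)$. But
$e^{-iH_1/(2m)}=I$, so $m$ Trotter steps return $-i|1\rangle$.

\subsection{Monte Carlo estimation and its minimax risk}\label{sec3.2}

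We now apply amplitude estimation, with $n$ coherent repetitions, to the
damped evolution.

\begin{thm}\label{thm2}
For all integers $m,n\ge1$ there is an estimator, depending only on $m$, $n$
and the weights, that makes at most $Cmn$ calls and satisfies, for every
system,
\begin{equation}\label{mse}
E[(\hat\theta-\theta)^2]\le\frac{C}{n^2}+\frac{C\Lambda_Z(m)}{m^2}.
\end{equation}
\end{thm}

The logarithm in Theorem~\ref{thm1} does not appear here, because it is paid
once for the whole experiment. The main result is that the trade-off in
(\ref{mse}) cannot be improved on any class $\cF(\Lambda)$. We write $\asymp$
for equality up to universal constant factors.

\begin{thm}\label{thm3}
In the call model of Section~\ref{sec2.2}, the following hold for every
$N\ge1$.
\begin{enumerate}
\item[(a)] For every envelope $\Lambda$,
\[
\cR_N(\cF(\Lambda))\asymp
\min\Bigl\{1,\ \inf_{m\ge1}\Bigl[\frac{m^2}{N^2}+\frac{\Lambda(m)}{m^2}\Bigr]\Bigr\}.
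\]
\item[(b)] For $2\le q\le\infty$ and $W\ge1$,
\[
\cR_N(\cF_q(W))\asymp\min\{1,(W/N)^{2q/(q+2)}\}.
\]
\item[(c)] For $0<q<2$ and $W>0$, we have $\cR_N(\cF_q(W))=1$.
\end{enumerate}
\end{thm}

The constants do not depend on $\Lambda$, $q$, $L$, the weights or the
dimension. In (b), with $N\ge W$, the optimal allocation is
\[
m\asymp W^{q/(q+2)}N^{2/(q+2)},\qquad n\asymp(N/W)^{q/(q+2)} ,
\]
where for $q=\infty$ the exponents are read as limits. The rate $N^{-2}$ of
bounded systems is therefore lost on every class defined by a finite moment.

The theorems count calls. Our circuits use one copy of the system and an
auxiliary register whose dimension is polynomial in $L$, $m$ and $1/\eta$ (or
$n$). Their free unitaries thus need polynomially many elementary gates, and
we have not optimized that number. The choice of $m$ uses the envelope. The
lower bounds concern procedures that reach the terms only through calls, so
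they do not exclude faster methods for particular explicit Hamiltonians.

\subsection{Proofs of the upper bounds}\label{sec3.3}

All spaces below have the form $\cH\otimes\mathbb C^k$, so direct sums of them
are realized in the auxiliary register. A \emph{layer} is a circuit with at
most four calls. By (\ref{call}), a finite direct sum of layers is a layer.

Let $\Sigma=(\Sigma_{ij})_{i,j=1,2}$ be a free unitary on $\cP\oplus\cQ$, and
let $O$ be a layer on $\cQ$. For $|z|<1$ and $x\in\cP$, the feedback equation
\begin{equation}\label{feedback}
\Sigma(x\oplus zOv)=U(z)x\oplus v
\end{equation}
has a unique solution, and
\begin{equation}\label{transfer}
U(z)=\Sigma_{11}+z\Sigma_{12}O(I-z\Sigma_{22}O)^{-1}\Sigma_{21}.
\end{equation}
Taking norms in (\ref{feedback}) gives $\|U(z)\|\le1$. We say that a unitary
$U$ on $\cP$ has \emph{load} at most $\beta\ge0$ if, for some $\Sigma$ and
$O$, the function (\ref{transfer}) extends analytically to $|z-1|<1/2$, is
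bounded there by $e^\beta$, and has $U(1)=U$.

A free unitary has load zero. A call has load at most one, since taking
$\Sigma$ to be a swap gives $U(z)=zO$. Loads add under products. To see this,
give each factor its own space $\cQ$, multiply the free unitaries, and take
the direct sum of the layers. The functions (\ref{transfer}) then multiply.
Adjoints preserve the load, because $(\Sigma^*,O^*)$ yields $U(\bar z)^*$.
Tensoring with an auxiliary identity and adding controls also preserve it.

We shall prove the next two propositions in Section~\ref{sec3.4}. The first is
a version of the weighted reuse of transducers credited in
Section~\ref{sec1}.

\begin{prop}\label{prop1}
If $U$ has load at most $\beta$, there is a circuit $V$ with at most
$C[\beta+\log(1/\eta)]$ calls such that
$\|V(x\otimes|0\rangle)-Ux\otimes|0\rangle\|\le\eta$ for all unit $x\in\cP$.
\end{prop}

\begin{prop}\label{prop2}
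On a space $\cP\supset\cK$ there is a random unitary $U$ of load at most $Cm$,
built from calls to $H_0,\ldots,H_L$ in a way that does not depend on the
system, such that
\[
E\|U\Psi(0)-\Psi(1)\|^2\le C\Lambda_Z(m)/m^2+C\eta^2 .
\]
\end{prop}

Together they give (\ref{state}), since the pointer and counter states can be
prepared and undone by free unitaries.

\begin{proof}[Proof of Theorem~\ref{thm2}]
For $n=1$ use $\hat\theta=0$. Otherwise take $U$ from
Proposition~\ref{prop2} with $\eta=1/n$, and condition on its random choices.
The Fourier series of the triangle wave reads
\[
x=\sum_{j\ge0}b_j\sin(\xi_jx),\quad |x|\le1,\qquad
b_j=\frac{8}{\pi^2(2j+1)^2},\quad \xi_j=\frac{(-1)^j(2j+1)\pi}{2},
\]
and $\sum_jb_j=1$. Keep the indices $j<n$, and give the remaining mass, which
is at most $1/n$, to one extra index with $\xi=0$. Let
$Y=\sum_je^{i\xi_j\bX}\otimes|j\rangle\langle j|$, which is one call. Put
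$\Phi_0=\Psi(0)\otimes\sum_jb_j^{1/2}|j\rangle$ and
\[
G=\begin{pmatrix}0&-iU^*YU\\ iU^*Y^*U&0\end{pmatrix},\qquad
\Phi=\frac{\Phi_0\oplus\Phi_0}{\sqrt2}.
\]
Then $G$ is Hermitian and unitary. Define $\vartheta$ by
$\cos\vartheta=\langle\Phi,G\Phi\rangle=\im\langle U\Phi_0,YU\Phi_0\rangle$.
We have
\begin{equation}\label{bias}
|\cos\vartheta-\theta|\le2\|U\Psi(0)-\Psi(1)\|+1/n .
\end{equation}

The unitary $\Gamma=(2|\Phi\rangle\langle\Phi|-I)G$ preserves the span of
$\Phi$ and $G\Phi$, and its eigenvalues there are $e^{\pm i\vartheta}$. Apply
$\sum_{d<n}\Gamma^d\otimes|d\rangle\langle d|$ to $\Phi\otimes g^{(n)}$,
measure the angle $\varphi$, and set $\hat\theta=\cos\varphi$. By
(\ref{window}), $E(\hat\theta-\cos\vartheta)^2\le\pi^2/n^2$.

The reflection about $\Phi$ takes one call to $\rho_0$, so $\Gamma$ has load
at most $Cm$. The whole experiment is a product of $n-1$ controlled copies of
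$\Gamma$ and has load at most $Cmn$. Apply Proposition~\ref{prop1} once, to
this product. This takes at most $C(mn+\log n)\le Cmn$ calls and changes the
final vector by at most $1/n$. Since $|\hat\theta-\theta|\le2$, the root MSE
changes by at most $2/n$. Now (\ref{bias}) and Proposition~\ref{prop2} give
(\ref{mse}).
\end{proof}

For the upper bound in Theorem~\ref{thm3}(a), fix $m$ and take
$n=\lfloor cN/m\rfloor$. If this is zero, then $1\le Cm^2/N^2$ and we use
$\hat\theta=0$. For (b), take $m=\lceil W^{q/(q+2)}N^{2/(q+2)}\rceil$. Use
$\Lambda_Z(m)/m^2\le(W/m)^q$ when $q<\infty$, and $\Lambda_Z(m)=0$ when
$q=\infty$.

\subsection{Proofs of the propositions}\label{sec3.4}

\begin{proof}[Proof of Proposition~\ref{prop1}]
Let $S_j$ be the sum of the Taylor coefficients of $U(z)$ at zero through
degree $j$. Take $J$ copies of $\cP$ and one copy of $\cQ$ in direct sum.
Place $x/\sqrt J$ in each copy of $\cP$ and zero in $\cQ$. For
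$j=0,\ldots,J-1$ in turn, apply $\Sigma(I\oplus O)$ to copy $j$ and $\cQ$.
This uses $J$ layers, and by (\ref{transfer}) copy $j$ ends with
$S_jx/\sqrt J$. Let $\mu$ be a probability vector on $\{0,\ldots,J-1\}$.
Projecting the copy label on $\mu/\|\mu\|_2$ gives the block
\begin{equation}\label{block}
\alpha\sum_j\mu_jS_j,\qquad \alpha=(\sqrt J\,\|\mu\|_2)^{-1}\le1 .
\end{equation}

The identity $|z-\frac13|^2=\frac23|z|^2+\frac13|z-1|^2-\frac29$ shows that
the closed disc $|z-\frac13|\le0.7$ is covered by the discs $|z|<1$ and
$|z-1|<1/2$. Integrating over its boundary, which encloses $0$ and $1$, we get
\[
U-S_j=\frac1{2\pi i}\oint\frac{U(z)}{z^{j+1}(z-1)}\,dz .
\]
On this circle $|z|>1/3$ and
$4|z|^2-|z+1|^2=3(|z-\frac13|^2-\frac49)>0$. So $|1+z^{-1}|/2\le\varrho$ there,
for a universal $\varrho<1$.

Fix an integer $k_0$ with $3\varrho^{k_0}\le1/e$. For an integer $k\ge1$, let
$J=(k_0+1)k$. Let $\mu$ be the law of the sum of a binomial $(k_0k,1/2)$
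variable and an independent uniform variable on $\{0,\ldots,k-1\}$. The
binomial part is Euler's summation method. On the circle
$|\sum_j\mu_jz^{-j}|\le\varrho^{k_0k}3^k\le e^{-k}$, whence
\[
\Bigl\|U-\sum_j\mu_jS_j\Bigr\|\le Ce^{\beta-k}.
\]
The uniform part gives $\mu_j\le1/k$, so $\alpha\ge(k_0+1)^{-1/2}$. Take
$k=\lceil\beta+2\log(1/\eta)+C\rceil$ and apply (\ref{oaa}) to (\ref{block}).
\end{proof}

The proof of Proposition~\ref{prop2} requires the bias of the damped
evolution.

\begin{prop}\label{prop3}
Let $\phi(t)=e^{-t(iH_0+K)}\Psi(0)$ and
$D=1-\re\langle\Psi(1),\phi(1)\rangle$. Then, with the expectation taken over
$s$,
\[
ED\le C\Lambda_Z(m)/m^2+C\eta^2 .
\]
\end{prop}

\begin{proof}
We may assume $EZ^2<\infty$. Draw $\ell$ and $t$ as in the definition of $Z$,
and measure the commuting observables $A_\ell$ and $\hat A_\ell$ in the state
$\Psi(t)$. Call the results $a$ and $\hat a$. Then $a$ has the law of $Z/m$
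and is independent of $s$. Put
\[
u=E\bigl[(1+a^2)1(|\hat a|>2)\bigm|s\bigr],\qquad
v=E\Bigl[\frac{(a-\hat a)^2}{1+\hat a^2}\Bigm|s\Bigr].
\]

First we fix $s$ and show that
\begin{equation}\label{Duv}
D\le50u+8m^2\sqrt v .
\end{equation}
Let $f_\ell(t)=(I+Q_\ell)^{-1}\phi(t)$. Since
$\frac{d}{dt}\|\phi\|^2=-2\re\langle\phi,K\phi\rangle$ and $2m\ge m+1$,
inequality (\ref{diss}) gives
\begin{equation}\label{absorbed}
\sum_\ell p_\ell\int_0^1\|\Pi_\ell f_\ell\|^2dt\le1-\|\phi(1)\|^2\le2D .
\end{equation}
The last step is just $\|\phi(1)-\Psi(1)\|^2\ge0$.

The paths $e^{itH_0}\Psi(t)$ and $e^{itH_0}\phi(t)$ are absolutely continuous,
by (\ref{mild}) and the boundedness of $K$. Differentiating their inner
product gives, for almost every $t$,
\[
\frac{d}{dt}\langle\Psi,\phi\rangle=-m\sum_\ell p_\ell\langle y_\ell,f_\ell\rangle,
\qquad y_\ell=(I-Q_\ell^*)\Psi+i(I+Q_\ell^*)A_\ell\Psi .
\]
Substituting (\ref{defK}), we find $y_\ell=y_\ell'+y_\ell''$, where
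\[
y_\ell'=2i(I-i\hat A_\ell)^{-1}(A_\ell-\hat A_\ell)\Psi,\qquad
y_\ell''=\chi(\hat A_\ell)^*\Pi_\ell(I-iA_\ell)(I-w^*)\Psi .
\]
By (\ref{window}), $\|(I-w^*)g^{(m+1)}\|\le(1+\pi)/(m+1)\le5/m$. Therefore
\[
\sum_\ell p_\ell\int_0^1\|y_\ell'\|^2dt=4v,\qquad
\sum_\ell p_\ell\int_0^1\|y_\ell''\|^2dt\le\frac{25u}{m^2}.
\]
The vector $y_\ell''$ lies in the range of $\Pi_\ell$, so we pair it with
(\ref{absorbed}). For $y_\ell'$ we use $\|f_\ell\|\le m+1\le2m$. The
Cauchy--Schwarz inequality yields
\[
D\le\sqrt{50uD}+4m^2\sqrt v\le D/2+25u+4m^2\sqrt v,
\]
which is (\ref{Duv}).

Second we bound $Eu$ and $Ev$. Let $\Delta$ be the distance between $a$ and
$\hat a$ modulo $2\pi/s$. By (\ref{window}),
\[
E[\Delta^2\mid a,s]\le s^{-2}(\pi/2)^2\pi^2R^{-4}\le25/R^2 .
\]
Note that $|\hat a|\le\pi/s\le\pi R$ and $|\hat a|\le|a|+\Delta$. If $|a|\le1$
and $|\hat a|>2$, then $\Delta>1$. Hence
\begin{equation}\label{Eu}
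Eu\le2\Lambda_Z(m)/m^2+50/R^2 .
\end{equation}

For $v$ we condition on $a$. Suppose $|a|\le R$. Then either
$|a-\hat a|=\Delta$, or $\Delta\ge\pi/s-R\ge R/2$. In both cases
$|a-\hat a|\le9\Delta$, so the conditional contribution is at most $C/R^2$.

Suppose $|a|>R$. Then $|a-\hat a|\le5|a|$. Let
$a'=s^{-1}\operatorname{dist}(sa,2\pi\mathbb Z)$. Since
$a'\le|\hat a|+\Delta$,
\[
\frac1{1+\hat a^2}\le\frac{2(1+\Delta^2)}{1+a'^2}.
\]
The variable $sa$ is uniform on an interval of length greater than one, so its
density modulo $2\pi$ is at most $2$. Consequently
\[
E[(1+a'^2)^{-1}\mid a]\le2\int_{\mathbb R}(1+R^2x^2/4)^{-1}dx=4\pi/R,
\]
and the conditional contribution is at most $Ca^2/R$.

The two cases give $Ev\le C(1+Ea^2)/R\le C[1+\Lambda_Z(m)/m^2]/R$. Since
$m^2/\sqrt R\le\eta^2$, the claim follows from (\ref{Duv}), (\ref{Eu}) and
Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
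First we construct $U$. Let $M=24R$ and $h=m/(2M)$. Draw independent times
$t_j$, uniform on $[(j-1)/M,j/M]$, for $j=1,\ldots,M$. As in Poulin et al.\
(2011), random times remove any need for smoothness in $t$. Let $\cL$ be the
direct sum of $ML$ copies of $\cK$, indexed by $(j,\ell)$, and define on it
\[
Q=\bigoplus_{j,\ell}Q_{j\ell},\qquad Q_{j\ell}=e^{it_jH_0}Q_\ell e^{-it_jH_0}.
\]
With two further copies $\cL'$ and $\cL''$ of $\cL$, put
$\cP=\cK\oplus\cL''$ and $\cQ=\cL\oplus\cL'$. On $\cQ$ take the unitary
dilation
\[
O=\begin{pmatrix}Q&(I-QQ^*)^{1/2}\\ (I-Q^*Q)^{1/2}&-Q^*\end{pmatrix}.
\]
Each $Q_{j\ell}$ is a known matrix on the pointer and counter, conjugated by
the two calls $F_\ell e^{-it_jH_0}$. Hence $O$ is a layer.

Let $\nu=(1,\sqrt{hp_1},\ldots,\sqrt{hp_L})/\sqrt{1+h}$. Let $\Omega_j$ act by
the matrix $2\nu\nu^{\top}-I$ on $\cK$ together with the copies
$(j,1),\ldots,(j,L)$, and as the identity on the rest of $\cK\oplus\cL$. Let
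$\Sigma$ act as $\Omega_M\cdots\Omega_1$ on $\cK\oplus\cL$ and swap $\cL'$
with $\cL''$. Write $U_0(z)$ for the resulting function (\ref{transfer}). We
shall take $U=e^{-iH_0}U_0(1)$.

Second we bound the load. The block of $\Omega_M\cdots\Omega_1$ from $\cL$ to
$\cL$ is $-I+B$, where $B$ is lower triangular in the time index. If $P$ is
the projection on $(\sqrt{p_1},\ldots,\sqrt{p_L})$, its blocks are
\[
B_{jj}=\frac{2h}{1+h}P,\qquad
B_{jk}=\frac{4h}{(1+h)^2}\Bigl(\frac{1-h}{1+h}\Bigr)^{j-k-1}P\quad(j>k).
\]
All have norm at most $2m/M$. Since $\Sigma_{22}=(-I+B)\oplus0$, the operator
$I-z\Sigma_{22}O$ is upper triangular on $\cL\oplus\cL'$. Its diagonal blocks
are $I+zQ-zBQ$ and $I$, and its remaining block has norm at most $|z|$. It
suffices to invert the first block for $|z-1|<1/2$.

Conjugate by the matrix $\operatorname{diag}(2^{-d})$ on the counter, whose
condition number is $2^m$. This fixes $B$ and replaces $w$ by $w/2$. Call the
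resulting contraction $\tilde Q$. On the high-energy part of each copy,
$\|z\tilde Q\|\le3/4$. On the low-energy part,
$|1+z\chi(\hat a)|\ge2/\sqrt5-1/2>1/4$. Thus $\|(I+z\tilde Q)^{-1}\|\le4$.

It follows that $z(I+z\tilde Q)^{-1}B\tilde Q$ is lower triangular with blocks
of norm at most $\kappa=12m/M\le1/2$. Its Neumann series is dominated
blockwise by that of the $M\times M$ lower triangular matrix with all entries
$\kappa$. The sum of the latter series has row and column sums at most
$(1-\kappa)^{-M}\le e^{24m}$. Undoing the conjugation, we obtain
\[
\|(I+zQ-zBQ)^{-1}\|\le4\cdot2^me^{24m},\qquad |z-1|<1/2 .
\]
So $U_0(z)$ is analytic and bounded by $e^{Cm}$ on this disc. Equation
(\ref{feedback}) is solvable at $z=1$ and shows that $U_0(1)$ is an isometry.
The same argument for $(\Sigma^*,O^*)$ applies to its adjoint. Hence $U$ is
unitary and has load at most $Cm$.

Third we bound the error. Solve (\ref{feedback}) at $z=1$ with input
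$x_0=\Psi(0)\in\cK$. The $\cL'$ component of $v$ vanishes. Let $x_j$ be the
$\cK$ component after $\Omega_j$. Then $\Omega_j$ maps
$(x_{j-1},(Q_{j\ell}v_{j\ell})_\ell)$ to $(x_j,(v_{j\ell})_\ell)$. The sum of
these two vectors is parallel to $\nu$, and their difference is orthogonal to
$\nu$. That is,
\[
(I+Q_{j\ell})v_{j\ell}=\sqrt{hp_\ell}\,(x_j+x_{j-1}),\qquad
x_j-x_{j-1}=-\sum_\ell\sqrt{hp_\ell}\,(I-Q_{j\ell})v_{j\ell}.
\]
With $K(t)=e^{itH_0}Ke^{-itH_0}$, this is the Crank--Nicolson recursion
\[
x_j=C_jx_{j-1},\qquad
C_j=\Bigl(I+\frac{K(t_j)}{2M}\Bigr)^{-1}\Bigl(I-\frac{K(t_j)}{2M}\Bigr).
\]

Let $G_j$ be the exact propagator of $x'=-K(t)x$ over the $j$th interval. Both
$C_j$ and $G_j$ are contractions, by (\ref{diss}). Expanding them to first
order gives
\[
\Bigl\|C_j-G_j+\frac{K(t_j)}M-\int_{(j-1)/M}^{j/M}K(t)\,dt\Bigr\|\le\frac{\|K\|^2}{M^2}.
\]
We also have the telescoping identity
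\[
x_M-e^{iH_0}\phi(1)=\sum_{j=1}^MG_M\cdots G_{j+1}(C_j-G_j)x_{j-1}.
\]
Given $s$, the first-order parts of these summands are martingale differences
of norm at most $2\|K\|/M$. By (\ref{norms}),
\[
E\|e^{-iH_0}x_M-\phi(1)\|\le2\|K\|/\sqrt M+\|K\|^2/M\le2\eta^2 .
\]
Finally, $U\Psi(0)$ is a unit vector whose $\cK$ component is $e^{-iH_0}x_M$.
Therefore
\[
E\|U\Psi(0)-\Psi(1)\|^2=2-2E\re\langle\Psi(1),e^{-iH_0}x_M\rangle\le2ED+4\eta^2,
\]
and Proposition~\ref{prop3} completes the proof.
\end{proof}

\subsection{Proofs of the lower bounds}\label{sec3.5}

All systems below start from $\psi_0=|0\rangle$, and their operators vanish
outside the span of two or three fixed orthonormal vectors.

Let $P_\delta$ be the projection on
$f_\delta=\sin\delta\,|0\rangle+\cos\delta\,|1\rangle$. For $k\ge1$ and
$0\le\delta\le1/(4k)$, consider
\begin{equation}\label{pair}
H_0=-kP_\delta,\qquad H_\ell=p_\ell k|1\rangle\langle1|,\qquad \bX=\sigma_y .
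\end{equation}
Here $H=-k\sin\delta\,(\sin\delta\,\sigma_z+\cos\delta\,\sigma_x)$, so
\[
\psi(t)=\cos(kt\sin\delta)|0\rangle+i\sin(kt\sin\delta)f_\delta .
\]
It follows that $Z\in\{0,k\}$ and
\begin{equation}\label{facts}
P(Z=k)\le k^2\delta^2,\qquad
|\langle1|\psi(1)\rangle|\ge\tfrac34k\delta,\qquad
\theta=\cos\delta\,\sin(2k\sin\delta)\ge k\delta .
\end{equation}
For $\delta=0$ the state is constant, $Z=0$ and $\theta=0$. Since
$e^{-itH_0}=I+(e^{itk}-1)P_\delta$, the calls for the parameters $0$ and
$\delta$ differ by at most $2\delta$, for all times. If $k$ is an integer and
$k^4\delta^2\le\Lambda(k)$, both systems belong to $\cF(\Lambda)$. Indeed,
$\Lambda_Z(j)\le\Lambda(k)\le\Lambda(j)$ for $j<k$, and $\Lambda_Z(j)=0$ for
$j\ge k$.

\begin{proof}[Proof of the converse in Theorem~\ref{thm1}]
Take $k=4m$ and $\delta=\min\{1/(4k),\Lambda(k)^{1/2}/k^2\}$. The two true
final states differ by at least $3m\delta$. The two outputs of a circuit with
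$m$ calls differ by at most $2m\delta$. So one of the two root mean square
errors is at least $m\delta/2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm3}]
For (a) and (b) set $\delta=1/(4N)$. For $1\le k\le N$, by (\ref{lecam}) and
(\ref{facts}), every procedure has risk at least $k^2/(128N^2)$ on one of the
two systems (\ref{pair}).

(a) Let $k$ be the largest integer in $[1,N]$ with $\Lambda(k)>k^4/N^2$, and
let $k=0$ if there is none. The rate in (a) is at most $2(k+1)^2/N^2$. This is
clear if $k=N$, and otherwise follows on taking $m=k+1$. If $k\ge1$, the pair
(\ref{pair}) lies in $\cF(\Lambda)$ and gives the bound. If $k=0$, take
$H_\ell=0$ for $\ell\ge1$ and $\bX=\sigma_x$, and compare $H_0=\pi P_0$ with
$H_0=\pi P_\delta$. Then $Z=0$, the calls differ by at most $2\delta$, and the
targets are $0$ and $-\sin(1/N)$. So (\ref{lecam}) gives $c/N^2$.

(b) Take $k=\min\{N,W^{q/(q+2)}N^{2/(q+2)}\}$. For finite $q$ we have
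$E|Z|^q\le k^{q+2}/N^2\le W^q$, and for $q=\infty$ we have $|Z|\le k\le W$. So
the pair lies in $\cF_q(W)$, and $k^2/N^2$ is the stated rate.

(c) Let $\lambda>0$, $f=\sin\delta\,|1\rangle+\cos\delta\,|2\rangle$ and
$J=\frac\pi2(|0\rangle\langle1|+|1\rangle\langle0|)$. Take
\[
H_0=J+\lambda|2\rangle\langle2|,\qquad H_\ell=p_\ell\lambda|f\rangle\langle f|,\qquad
\bX=|0\rangle\langle0|-|1\rangle\langle1| .
\]
For $\delta=0$ we get $Z=0$ and $\psi(1)=-i|1\rangle$, so $\theta=-1$.

Now fix a small $\delta>0$. The operator $G=H-J$ annihilates $|0\rangle$, and
its least eigenvalue on the span of $|1\rangle$ and $|2\rangle$ is
$\gamma=\lambda(1-\cos\delta)$. Since $\|H\psi(t)\|=\|H\psi_0\|=\pi/2$, we
have $\|G\psi(t)\|\le\pi$. Hence
\[
1-|\langle0|\psi(t)\rangle|^2\le\frac{\pi^2}{\gamma^2},\qquad
\lambda|\langle f,\psi(t)\rangle|^2\le\langle\psi(t),G\psi(t)\rangle\le\frac{\pi^2}{\gamma}.
\]
As $\lambda\to\infty$, the first bound gives $\theta\to1$. The second gives
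$E|Z|^q\le\pi^2\lambda^{q-2}/(1-\cos\delta)\to0$. For large $\lambda$ both
systems therefore lie in $\cF_q(W)$, and their calls differ by at most
$2\delta$. By (\ref{lecam}), $\cR_N\ge1-2N\delta$. Let $\delta\to0$.
\end{proof}

\section{Two examples}\label{sec4}

In both examples $L=1$, $H_0$ is the kinetic energy and $H_1=V$ is the
potential. Thus $Z$ is $T$ times the potential at a position drawn from the
time-averaged density $|\psi(t)|^2$. The observable is arbitrary with
$\|\bX\|\le1$. Constants may now depend on the system and on $T$, and we claim
upper bounds only.

\subsection{The isotropic harmonic oscillator}

The example in Wang (2011) has $H_0=-\Delta/2$ and $V=|x|^2/2$ on
$\mathbb R^6$, with $T=1$. The initial state is a finite combination of
Hermite functions. Then $|\psi(t,x)|^2$ is bounded by a fixed polynomial times
$e^{-|x|^2}$, so $\Lambda_Z(m)\le Ce^{-m}$. Theorem~\ref{thm2} with
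$m=\lceil2\log N\rceil$ gives
\[
E[(\hat\theta-\theta)^2]\le C(\log N)^2/N^2,\qquad N\ge2 .
\]
The estimator makes no use of the commutation relations of the oscillator.

\subsection{Coulomb systems}

Consider finitely many particles in $\mathbb R^3$ with $H_0=-\Delta$ and
$V=\sum_{j<k}c_{jk}/|x_j-x_k|$. The potential is infinitesimally bounded
relative to $H_0$ [Kato (1951)]. So the evolution is bounded, uniformly in
time, on the Sobolev spaces of orders one and two. Hardy's inequality gives
$\|V\psi\|\le C\|\nabla\psi\|$. Equation (\ref{mild}) holds for initial states
in the second Sobolev space, and by density for those in the first.

For any initial state of finite kinetic energy we thus have $EZ^2\le C$. The
state error is $O(m^{-1})$ with $O(m)$ calls, and the allocation
$m\asymp n\asymp N^{1/2}$ gives an MSE of order $N^{-1}$.

If $\psi_0$ lies in the second Sobolev space, Sobolev's embedding in the
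variable $x_j$ gives
\[
\int_{|x_j-x_k|<r}\frac{|\psi(t,x)|^2}{|x_j-x_k|^2}\,dx
\le4\pi r\int\sup_{x_j}|\psi(t,x)|^2\prod_{i\ne j}dx_i\le Cr .
\]
Since $|V|\le C/\min_{j<k}|x_j-x_k|$, it follows that $\Lambda_Z(m)\le C/m$.
The state error in Theorem~\ref{thm1} is then $O(m^{-3/2})$. The Trotter bound
of Fang, Wu and Soffer (2025), for the same initial states, is $O(m^{-1/4})$.
Taking $m\asymp N^{2/5}$ and $n\asymp N^{3/5}$ in Theorem~\ref{thm2} gives
\[
E[(\hat\theta-\theta)^2]\le CN^{-6/5}.
\]

\begin{thebibliography}{99}

\bibitem{AFL} \textsc{An}, D., \textsc{Fang}, D. and \textsc{Lin}, L. (2021).
Time-dependent unbounded Hamiltonian simulation with vector norm scaling.
\textit{Quantum} \textbf{5} 459.

\bibitem{BGSL} \textsc{Becker}, S., \textsc{Galke}, N., \textsc{Salzmann}, R.
and \textsc{van Luijk}, L. (2024). Convergence rates for the Trotter splitting
for unbounded operators. arXiv:2407.04045.

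\bibitem{BJY} \textsc{Belovs}, A., \textsc{Jeffery}, S. and \textsc{Yolcu}, D.
(2024). Taming quantum time complexity. \textit{Quantum} \textbf{8} 1444.

\bibitem{BBBV} \textsc{Bennett}, C. H., \textsc{Bernstein}, E.,
\textsc{Brassard}, G. and \textsc{Vazirani}, U. (1997). Strengths and
weaknesses of quantum computing. \textit{SIAM J. Comput.} \textbf{26}
1510--1523.

\bibitem{BRSL} \textsc{Berry}, D. W., \textsc{Rawat}, A., \textsc{Simon}, S.
and \textsc{Low}, G. H. (2026). Root-sparsity scaling for Hamiltonian
simulation, differential equations and linear-system solvers.
arXiv:2610.02939.

\bibitem{BHMT} \textsc{Brassard}, G., \textsc{H{\o}yer}, P., \textsc{Mosca},
M. and \textsc{Tapp}, A. (2002). Quantum amplitude amplification and
estimation. \textit{Contemp. Math.} \textbf{305} 53--74.

\bibitem{BFHJY} \textsc{Burgarth}, D., \textsc{Facchi}, P., \textsc{Hahn}, A.,
\textsc{Johnsson}, M. and \textsc{Yuasa}, K. (2024). Strong error bounds for
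Trotter and Strang-splittings and their implications for quantum chemistry.
\textit{Phys. Rev. Research} \textbf{6} 043155.

\bibitem{BDM} \textsc{Bu\v zek}, V., \textsc{Derka}, R. and \textsc{Massar},
S. (1999). Optimal quantum clocks. \textit{Phys. Rev. Lett.} \textbf{82}
2207--2210.

\bibitem{CGWZ} \textsc{Chen}, B., \textsc{Gao}, M., \textsc{Wang}, X. and
\textsc{Zhou}, S. (2026). Time-dependent Hamiltonian simulation with optimal
query complexity. arXiv:2608.06094.

\bibitem{FWS} \textsc{Fang}, D., \textsc{Wu}, X. and \textsc{Soffer}, A.
(2025). On the Trotter error in many-body quantum dynamics with Coulomb
potentials. arXiv:2507.22707.

\bibitem{GSLW} \textsc{Gily\'en}, A., \textsc{Su}, Y., \textsc{Low}, G. H. and
\textsc{Wiebe}, N. (2019). Quantum singular value transformation and beyond:
Exponential improvements for quantum matrix arithmetics. In \textit{Proc. 51st
ACM Symp. on Theory of Computing} 193--204.

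\bibitem{K} \textsc{Kato}, T. (1951). Fundamental properties of Hamiltonian
operators of Schr\"odinger type. \textit{Trans. Amer. Math. Soc.} \textbf{70}
195--211.

\bibitem{KOS} \textsc{Knill}, E., \textsc{Ortiz}, G. and \textsc{Somma}, R. D.
(2007). Optimal quantum measurements of expectation values of observables.
\textit{Phys. Rev. A} \textbf{75} 012328.

\bibitem{KK} \textsc{Kosloff}, R. and \textsc{Kosloff}, D. (1986). Absorbing
boundaries for wave propagation problems. \textit{J. Comput. Phys.}
\textbf{63} 363--376.

\bibitem{L} \textsc{Low}, G. H. (2026). Multivariate quantum signal
processing. arXiv:2610.01125.

\bibitem{LC} \textsc{Low}, G. H. and \textsc{Chuang}, I. L. (2019).
Hamiltonian simulation by qubitization. \textit{Quantum} \textbf{3} 163.

\bibitem{LW} \textsc{Low}, G. H. and \textsc{Wiebe}, N. (2018). Hamiltonian
simulation in the interaction picture. arXiv:1805.00675.

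\bibitem{PQSV} \textsc{Poulin}, D., \textsc{Qarry}, A., \textsc{Somma}, R. and
\textsc{Verstraete}, F. (2011). Quantum simulation of time-dependent
Hamiltonians and the convenient illusion of Hilbert space. \textit{Phys. Rev.
Lett.} \textbf{106} 170501.

\bibitem{TAMPS} \textsc{Tong}, Y., \textsc{Albert}, V. V., \textsc{McClean},
J. R., \textsc{Preskill}, J. and \textsc{Su}, Y. (2022). Provably accurate
simulation of gauge theories and bosonic systems. \textit{Quantum} \textbf{6}
816.

\bibitem{W} \textsc{Wang}, Y. (2011). Quantum Monte Carlo simulation.
\textit{Ann. Appl. Stat.} \textbf{5} 669--683.

\bibitem{WW} \textsc{Watson}, J. D. and \textsc{Watkins}, J. (2024).
Exponentially reduced circuit depths using Trotter error mitigation.
arXiv:2408.14385.

\bibitem{ZS} \textsc{Zlokapa}, A. and \textsc{Somma}, R. D. (2024).
Hamiltonian simulation for low-energy states with optimal time dependence.
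arXiv:2404.03644.

\end{thebibliography}
\end{document}
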